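# Speed Limits for Ball Approximation Methods for Projection on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin's methods project a point $a$ onto an intersection of strictly convex sets by replacing each set with a ball that depends continuously on the current iterate. We ask how fast these methods can be when one rule for choosing the balls must serve many points $a$.

For every bounded feasible set with nonempty interior, some rule finds the exact projection of every exterior point in three iterations, from all starting points outside a set of arbitrarily small volume. Two iterations do not suffice in general.

We then consider the worst starting point, for one smooth positively curved set, sufficiently small boundary balls, and all points $a$ at a prescribed distance. Here no rule terminates in a bounded number of iterations. Under a Lipschitz stability condition on the iteration, the best possible error after $k$ iterations is $\exp(-\Theta(k^2))$. A $1/2$-Hölder rule attains this rate, while any larger Hölder exponent permits only linear convergence. All results count iterations, not the cost of generating a ball.

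**Keywords:** Projection, Ball approximation, Lower bound, Finite termination.

**AMS Subject Classification:** 65K05, 90C25, 90C60

## 1 Introduction

We consider the problem

$$\begin{array}{ll}\text{Minimize}&\|x-a\|^2\\ \text{subject to}&x\in E_i:=\{x\,|\,g_i(x)\le0\},\quad i=1,\dots,m,\end{array}\tag{1}$$

in $R^n$, $n\ge2$, with continuously differentiable strictly convex functions $g_i$. The methods of [Lin, 2003], which extend those of [Lin, Han, 2004], replace each $E_i$ by a ball and project onto the intersection of the balls. Lin proves convergence, without a rate, for a class in which the ball at an interior point is almost unrestricted. We study how much speed this freedom can give. A rule designed for a single $a$ could simply contain the answer, so we require one rule to serve many points $a$.

The rates known to us concern particular rules. Linear convergence is proved in [Dai, 2006] for one ellipsoid and in [Auslender, Shefi, Teboulle, 2010] for the moving balls method under strong convexity. The lower bounds of [Zhang, Lan, 2022] count first-order oracle calls. They do not apply here, since a rule may use complete knowledge of the sets.

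Section 2 recalls the algorithms. Except where stated, our results concern the basic iteration defined there, which omits the optional extra move toward $a$.

In Section 3 we construct a rule that solves Problem (1) exactly in three iterations, for every infeasible $a$ and from most starting points. We also show that three is optimal.

Sections 4 and 5 treat the worst starting point. They concern one smooth positively curved set and the points $a$ at a prescribed distance from it. When the balls at boundary points are sufficiently small, the worst-case error after $k$ iterations behaves as follows.

| Rule | Worst-case error |
|---|---|
| any rule whose center is Hölder with exponent above $1/2$ | at least $e^{-Ck}$ |
| any rule | never zero |
| any rule that is stable in the sense of Subsection 2.2 | at least $e^{-Ck^2}$ |
| a particular stable, $1/2$-Hölder rule | at most $Ce^{-k^2/C}$ |

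In this setting the best stable rule therefore needs $\Theta(\sqrt{\log(1/\epsilon)})$ iterations to reach accuracy $\epsilon$.

Throughout, $E=\cap_iE_i$ is bounded with nonempty interior, $a\notin E$, and $P(a)$ is the solution of (1). The letter $C$ denotes positive constants that may change from line to line but never depend on $k$ or on the starting point.

## 2 The Class of Algorithms

### 2.1 Ball Mappings and the Iteration

A ball mapping for $M=\{g\le0\}$ assigns to each $x\in M$ a closed ball $B(x)$ with center $c(x)$ and radius $\gamma(x)>0$. It is *admissible* if it satisfies Lin's three conditions.

**R1.** The mappings $c$ and $\gamma$ are continuous on $M$.

**R2.** Each interior point $x$ of $M$ is an interior point of $B(x)$.

**R3.** For a fixed $\lambda>0$, each $x\in\partial M$ satisfies $x\in\partial B(x)$ and $c(x)=x-\lambda\nabla g(x)$.

Lin's example, with the coefficient of the square root set to one, is

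$$c^0(x)=x-\lambda\nabla g(x),\qquad \gamma^0(x)=\lambda\|\nabla g(x)\|+\sqrt{-g(x)}.$$

We denote it by $B^0$.

Given $x^k\in E$, the algorithm computes the projection $y^k$ of $a$ onto $\cap_iB_i(x^k)$. If $y^k$ is feasible, then $v^k=y^k$. Otherwise $v^k$ is obtained by moving from $x^k$ along at least a fraction $\beta\in(0,1]$ of the feasible part of $[x^k,y^k]$. Finally, $x^{k+1}$ is any feasible point of $[v^k,a]$. The *basic iteration* takes $\beta=1$ and $x^{k+1}=v^k$.

We use the following facts from [Lin, 2003].

- $\|x^k-a\|\ge\|v^k-a\|\ge\|x^{k+1}-a\|$ (Lemma 3.3 there).
- The point $q=P(a)$ is also the projection of $a$ onto $\cap_iB_i(q)$ (Lemma 3.5 there).
- The iterates converge to $P(a)$ (Theorem 3.7 there).
- The last feasible point of $[x,y]$ is continuous in $(x,y)\in E\times R^n$ (Lemma 2.1 there, the case $x=y$ being immediate). Hence the basic iteration is continuous in $(a,x^k)$.

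### 2.2 Smooth Sets and Stability

In Sections 4 and 5 we assume that $m=1$ and that $g$ is $C^\infty$ with positive definite Hessian. For $u\in\partial E$, let $\nu(u)$ be the outer unit normal, $K_u$ the shape operator, and

$$r(u)=\lambda\|\nabla g(u)\|$$

the radius prescribed by R3. Let $s(x)$ be the *depth* of $x\in E$, that is, its distance to $\partial E$.

Fix $R>0$ such that every boundary point lies on a ball of radius $R$ contained in $E$. Then $\nu$ is $1/R$-Lipschitz, and $x=u-s\nu(u)$ defines smooth coordinates $(u,s)$ for $|s|<R$. Comparing $E$ with this ball and with its supporting half-space gives

$$\langle\nu(q),q-x\rangle-\frac{\|x-q\|^2}{2R}\le s(x)\le\langle\nu(q),q-x\rangle\qquad(q\in\partial E,\ x\in E).\tag{2}$$

Fix $\rho>0$. The points at distance $\rho$ from $E$ are $a(q)=q+\rho\nu(q)$, $q\in\partial E$. Let $F_q:E\to E$ be the basic iteration for $a(q)$, and define the worst-case error

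$$W_k=\max\{\|F_q^k(x)-q\|:\ q\in\partial E,\ x\in E\}.$$

We also use the metric

$$d(x,x')=\|x-x'\|+\big|\sqrt{s(x)}-\sqrt{s(x')}\big|.$$

Since $\|x-a(q)\|^2-\rho^2=\|x-q\|^2+2\rho\langle\nu(q),q-x\rangle$, it follows from (2) that $d(x,q)^2$ is comparable to the objective gap. Thus there is $C_0\ge1$ such that, for $x,x'\in E$,

$$\|x'-a(q)\|\le\|x-a(q)\|\quad\Longrightarrow\quad d(x',q)\le C_0\,d(x,q).\tag{3}$$

We call the mapping *stable* if its iteration is Lipschitz in this metric: for some $\Lambda\ge1$,

$$d\big(F_q(x),F_{q'}(x')\big)\le\Lambda\big(\|q-q'\|+d(x,x')\big).$$

## 3 Termination in Three Iterations

A projection onto a fixed ball records the direction of $a$. The next lemma lets a second projection record its distance as well, except along one ray. Let $S$ be the unit sphere.

**Lemma 3.1** *For every sufficiently small $\epsilon>0$ and every $e\in S$ there is a continuous $b:S\to R^n$, with $b(\omega)\perp\omega$ and $\|b\|\le2\epsilon$, for which the mapping*

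$$\Psi(\omega,\xi)=\sqrt{1-\xi^2\|b(\omega)\|^2}\;\omega+(1-\xi)b(\omega),\qquad(\omega,\xi)\in S\times[0,\tfrac14],$$

*has the following property. If $\Psi(\omega,\xi)=\Psi(\omega',\xi')$, then $\omega=\omega'$, and either $\xi=\xi'$ or $\omega=e$.*

Proof: Take a unit vector $f\perp e$ and put

$$b(\omega)=\epsilon\big[(1-\langle\omega,e\rangle)f+\langle\omega,f\rangle(e-\omega)\big].$$

Then $b(\omega)\perp\omega$, $\|b(\omega)\|=\epsilon(1-\langle\omega,e\rangle)$, and $b$ is $4\epsilon$-Lipschitz. For small $\epsilon$, the mapping $\omega\mapsto\Psi(\omega,\xi)-\omega$ is $\frac12$-Lipschitz and $\|\partial_\xi\Psi\|\le2\|b(\omega)\|$. Equality of the two values of $\Psi$ therefore gives

$$\|\omega-\omega'\|\le4\|b(\omega)\|\,|\xi-\xi'|.$$

Since $\|\Psi\|^2=1+(1-2\xi)\|b\|^2$, it also gives $\sqrt{1-2\xi}\,\|b(\omega)\|=\sqrt{1-2\xi'}\,\|b(\omega')\|$. Hence

$$\|b(\omega)\|\,|\xi-\xi'|\le\|b(\omega)-b(\omega')\|\le16\epsilon\|b(\omega)\|\,|\xi-\xi'|.$$

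For $\epsilon<1/16$ the left side vanishes, and both conclusions follow. Q.E.D.

**Theorem 3.2** *For any $\lambda>0$ and $\eta>0$ there are admissible mappings $B_1,\dots,B_m$ with parameter $\lambda$, and an open set $U\subset E$ with $\mathrm{vol}(E\setminus U)<\eta$, such that the basic iteration gives $x^3=P(a)$ for every $a\notin E$ and every $x^0\in U$.*

Proof: We first work near one interior point. After translating and scaling, this point is the origin and $E$ contains the ball of radius 4 about it. Apply Lemma 3.1 with $e$ the direction of a farthest point of $E$ from the origin. For every $i$, prescribe the following balls.

- On $D_0=\{\|x\|\le1-4\epsilon\}$, the ball $B_i(x)$ has center $0$ and radius $1-3\epsilon$.
- On $D_1=\{\|x\|=1-3\epsilon\}$, it has center $b(x/\|x\|)$ and radius 1.

Both choices satisfy R2. From $x^0\in D_0$ we obtain $x^1=(1-3\epsilon)\omega$ and $x^2=\Psi(\omega,\xi)$, where

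$$\omega=a/\|a\|,\qquad \xi=(\|a\|^2+\|b(\omega)\|^2)^{-1/2}.$$

Let $Z$ be the compact set consisting of these pairs for $a\notin\mathrm{int}(E)$, together with $S\times\{0\}$. The projection $P(a)$ extends continuously to $Z$. Indeed, as $a\to\infty$ with limiting direction $\omega$, it tends to the maximizer of $\langle\omega,\cdot\rangle$ on $E$, which is unique by strict convexity. On the pairs with $\omega=e$ it equals the chosen farthest point. It is therefore constant on the fibers of $\Psi$ in $Z$. By compactness,

$$P(a)=q(x^2)$$

for a continuous function $q$ on $D_2=\Psi(Z)\subset\{1\le\|x\|\le1+2\epsilon\}$.

For $x\in D_2$, let $B_i(x)$ be the dilation of $B_i^0(q(x))$ about $q(x)$ by a large factor $M$. The point $q(x)+(x-q(x))/M$ lies in the interior of $B_i^0(q(x))$ for all large $M$. This follows from R2 if constraint $i$ is inactive at $q(x)$, and from R3 and convexity if it is active. By compactness one $M$ works on all of $D_2$, so R2 holds there.

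The point $P(a)$ is the projection of $a$ onto $\cap_iB_i^0(P(a))$, and dilation about $P(a)$ preserves this property. Thus $x^3=P(a)$.

By Vitali's covering theorem, finitely many disjoint copies of the ball $\{\|x\|\le1+2\epsilon\}$, each translated and scaled as above, cover all of $E$ except a volume less than $\eta/2$. Perform the construction in each copy, and let $U$ be the union of the interiors of the sets $D_0$. For small $\epsilon$ we have $\mathrm{vol}(E\setminus U)<\eta$.

The balls are now prescribed on a compact set $D\subset\mathrm{int}(E)$. Extend $c_i$ and $\log(\gamma_i-\|x-c_i\|)$ by Tietze's theorem. Then interpolate between the extension and $(c_i^0,\gamma_i^0)$, using a continuous cutoff that equals 1 on $D$ and has compact support in $\mathrm{int}(E)$. The condition $\|x-c\|<\gamma$ is convex in $(c,\gamma)$, so the result is admissible. Q.E.D.

**Theorem 3.3** *Let $n\ge3$, $m=1$ and $E=\{\sum_iA_ix_i^2\le1\}$ with distinct $A_i>0$. For every admissible mapping and every $x^0\in E$, the basic iteration has $x^2\ne P(a)$ for almost every $a\notin E$.*

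Proof: For $a\notin B(x^0)$, the point $x^1$ depends only on the ray from $c(x^0)$ through $a$. For $a\in B(x^0)\setminus E$, it depends only on the ray from $x^0$ through $a$. By Fubini's theorem it suffices to fix a point $o$ and prove the following for almost every direction $\omega$. If $x^1$ and its ball are held fixed, then $x^2=P(a)$ for only finitely many exterior points $a=o+t\omega$.

We have $P(a)_i=a_i/(1+\mu A_i)$, where $\mu$ is a root of

$$G(t,\mu)=\prod_i(1+\mu A_i)^2\Big(\sum_i\frac{A_i(o_i+t\omega_i)^2}{(1+\mu A_i)^2}-1\Big)=G_2(\mu)t^2+2G_1(\mu)t+G_0(\mu).$$

This polynomial has degree $2n$ in $\mu$. We claim that it is irreducible for almost every $\omega$.

The polynomial $G_0$ is nonzero and independent of $\omega$. At each of its complex roots, $G_2$ is a nonzero polynomial in $\omega$, because the $A_i$ are distinct. So for almost every $\omega$, $G$ has no factor depending only on $\mu$.

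Any other factorization makes $G_1^2-G_0G_2$ a square. The squares of complex polynomials of bounded degree form an algebraic set, so it suffices to exclude this for one $\omega$. If $o_j\ne0$ for some $j$, take the $i$-th coordinate vector with $i\ne j$. Up to a square factor the discriminant is

$$1-\sum_{l\ne i}\frac{A_lo_l^2}{(1+\mu A_l)^2},$$

which changes sign. If $o=0$, take $\omega=(1,1,0,\dots,0)$. Up to a square factor the discriminant is $A_1(1+\mu A_2)^2+A_2(1+\mu A_1)^2$, which has two distinct roots. This proves the claim.

Both $x^2$ and $P(a)$ are semialgebraic in $t$. If they agree infinitely often, they agree on an interval where all the functions involved are analytic. The coordinates of $x^2$ are obtained from rational functions of $t$ by at most two square roots, one for the ball and one for restoring feasibility. Thus $\mu=(a_1/P(a)_1-1)/A_1$ has degree at most 4 over the field $R(t)$. For irreducible $G$ and $\omega_1\ne0$, this contradicts $2n\ge6$. Q.E.D.

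## 4 Lower Bounds

From now on we use the setting of Subsection 2.2.

### 4.1 Mappings with Regular Centers

The first bound holds even for a mapping designed for the single point $a$. It needs no regularity of the radius beyond R1, so it covers Lin's example.

**Theorem 4.1** *Let the center of an admissible mapping be $\alpha$-Hölder, $1/2<\alpha\le1$. Let $a=a(q)$ and $r=r(q)$, and let $\kappa_1\le\dots\le\kappa_{n-1}$ be the principal curvatures at $q$.*

*(1) Suppose $r\kappa_1<1$ and $0<\theta<\rho(1-r\kappa_1)/(\rho+r)$. For every small $\delta>0$ there is $x^0\in\partial E$, with $\|x^0-q\|\le2\delta$, from which every run of the algorithm satisfies*

$$\|x^k-q\|\ge\theta^k\delta-C\delta^{2\alpha}\qquad(k\ge0).$$

*(2) Unless all $\kappa_i$ equal $1/r$, the basic iteration satisfies $\max_{x^0}\|x^k-q\|\ge e^{-Ck}$ for all $k\ge1$.*

Proof: Let $z(x)$ be the component of $x-q$ tangent to $\partial E$ at $q$, written in the basis of principal directions.

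(1) Choose $x^0\in\partial E$ near $q$ with $z(x^0)=(\delta,0,\dots,0)$. By (3), all $x^k$ and $v^k$ are within $O(\delta)$ of $q$ and have depth $O(\delta^2)$. For an iterate $x=u-s\nu(u)$, R3 and the Hölder condition give $c(x)=u-r(u)\nu(u)+O(\delta^{2\alpha})$. Hence

$$z(c(x))=(I-rK_q)z(x)+O(\delta^{2\alpha}).$$

Since $z(a)=0$, the projection $y$ of $a$ onto $B(x)$ satisfies

$$z(y)=\Big(1-\frac{\gamma(x)}{\|a-c(x)\|}\Big)z(c(x)).\tag{4}$$

The scalar factor tends to $\rho/(\rho+r)$ as $\delta\to0$. So $z_1(y)\ge\theta z_1(x)-C\delta^{2\alpha}$ whenever $z_1(x)\ge0$. The same inequality holds for any $v\in[x,y]$ in place of $y$.

By (2), the move toward $a$ covers only a fraction $O(\delta^2)$ of $[v,a]$, so it changes $z$ by $O(\delta^3)$. Induction proves (1).

(2) If $r\kappa_1<1$, apply (1) with $\delta^{2\alpha-1}$ a small multiple of $\theta^k$. Otherwise $r\kappa_{n-1}>1$. Put

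$$A_q=\frac{\rho}{\rho+r}(I-rK_q),\tag{5}$$

and let $f$ be the last principal direction. Consider $x\in\partial E$ near $q$ with $z=z(x)$ of direction close to $f$. By R3 and (4), the tangential part of $y-x$ is $-(I-A_q)z+O(\|z\|^2)$. Also $\langle\nu(x),y-x\rangle=-\|y-x\|^2/(2r(x))$. Therefore, for $0\le t\le1$,

$$g(x+t(y-x))=\tfrac12t\,\|\nabla g(x)\|\,\|y-x\|^2\big(t\kappa(z)-1/r+O(\|z\|)\big),$$

where $\kappa(z)$ is the Rayleigh quotient of $K_q$ at $(I-A_q)z$. So $y$ is infeasible, and the next iterate is the boundary point with tangential part $\Phi(z)+O(\|z\|^2)$, where

$$\Phi(z)=z-\frac{(I-A_q)z}{r\kappa(z)}.$$

The mapping $\Phi$ is positively homogeneous and smooth near $f$. Moreover $\Phi(f)=\theta f$ with $\theta=(r\kappa_{n-1}-1)/((\rho+r)\kappa_{n-1})\in(0,1)$.

Start from $z(x^0)=\delta f$ and set $w_j=z(x^j)/(\theta^j\delta)$. While $w_j$ is near $f$, we have $\|w_{j+1}-f\|\le C\|w_j-f\|+C\delta$. Taking $\delta=e^{-C'k}$ with $C'$ large keeps $w_j$ near $f$ for all $j\le k$. Q.E.D.

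If $n\ge3$ and $E$ is not a ball, some boundary point is not umbilic. Part (2) then gives $W_k\ge e^{-Ck}$ for every $\lambda$.

### 4.2 Arbitrary Admissible Mappings

We now drop the Hölder condition and assume that the boundary balls are small:

$$r(u)\Big(\frac1\rho+\frac1R\Big)\le\frac1{50}\qquad(u\in\partial E).\tag{6}$$

For $x$ near $\partial E$, the center $c(x)$ lies in $E$. We define the *clearance* $h(x)=\max\{0,s(c(x))-\gamma(x)\}$. Every feasible point of $B(x)$ has depth at least $h(x)$.

The argument has two parts. Balls of small clearance make some runs slow. On the other hand, fast convergence of all runs forces the clearance to be small throughout a neighborhood.

**Lemma 4.2** *Assume (6). There is $\delta_0>0$ such that if $d(x,q)\le\delta_0$, then $x^+=F_q(x)$ and $\gamma=\gamma(x)$ satisfy*

$$\|x^+-x\|\le\tfrac16\|x-q\|+2\sqrt{\gamma s(x)},\qquad \sqrt{\gamma s(x^+)}\le\tfrac1{12}\|x^+-q\|+\sqrt{\gamma h(x)}.$$

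Proof: By uniform continuity, we can choose $\delta_0$ so that $B(x)$ is as close to $B(q)$ as we wish. In particular, $a=a(q)\notin B(x)$, and $\gamma$ is within one percent of $r(q)$. Then

$$\vartheta:=4\gamma(1/\rho+1/R)\le1/12.$$

Let $y$ be the projection of $a$ onto $B(x)$, and let $\omega=(a-y)/\|a-y\|$ be the normal of the ball at $y$. We have $\|\omega-\nu(q)\|\le2\|y-q\|/\rho$.

Write $x=u-s\nu(u)$, $e=\|x-q\|$, $l=\|y-x\|$ and $\mu=\|x^+-x\|\le l$. Since $x\in B(x)$ and $\|u-q\|\le2e$,

$$\langle\omega,y-x\rangle\ge\frac{l^2}{2\gamma},\qquad\|\omega-\nu(u)\|\le\frac{\vartheta(l+e)}{2\gamma}.$$

Feasibility of $x^+$ gives $\langle\nu(u),x^+-x\rangle\le s$. Hence

$$2\gamma s\ge\mu\big(l-\vartheta(l+e)\big)\ge\mu(\mu/2-e/12),$$

which implies the first inequality.

If $y$ is infeasible, then $s(x^+)=0$ and the second inequality is trivial. Otherwise $x^+=y$. Let $p$ be the boundary point nearest to $c(x)$, and put $t=c(x)+\gamma\nu(p)$. Then $p$ is also the boundary point nearest to $t$, so $\|p-q\|\le2\|t-q\|$. Consequently

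$$\|y-t\|=\gamma\|\omega-\nu(p)\|\le\tfrac\vartheta2\big(\|y-q\|+\|y-t\|\big),$$

and $\|y-t\|\le\|y-q\|/12$. Finally, (2) gives

$$s(y)\le\langle\nu(p),p-y\rangle\le h(x)+\frac{\|y-t\|^2}{2\gamma}.$$

Q.E.D.

Let $\eta_k=\max_{q,x}d(F_q^k(x),q)$.

**Lemma 4.3** *Assume (6). Let $x^0\in E$, $q_0\in\partial E$ and $0<D\le\delta_0$. If $d(F_q^k(x^0),q_0)\ge D$ for all $q\in\partial E$, then $D\le C2^k\eta_{k+1}$.*

Proof: Consider the homotopy

$$\Gamma(q,t)=F_q^k\big(q+t(x^0-q)\big),\qquad q\in\partial E,\quad t\in[0,1].$$

Let $x$ be an interior point with $d(x,q_0)<D/C_0$. Since $F_q(q)=q$, the mapping $\Gamma(\cdot,0)$ is the identity, and its winding number about $x$ is 1.

By (3), the image of $\Gamma(\cdot,1)$ misses the segment $[x,q_0]$. It also misses the outer normal ray at $q_0$, because it lies in $E$. Its winding number about $x$ is therefore 0.

It follows that $x=\Gamma(q,t)$ for some $(q,t)$. The feasible point $F_q(x)\in B(x)$ is then a $(k+1)$-st iterate, so its depth is at most $\eta_{k+1}^2$. Since $h=0$ on $\partial E$, we conclude that

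$$h(x)\le\eta_{k+1}^2\qquad\text{whenever }d(x,q_0)<D/C_0.$$

Now run the iteration for $a(q_0)$ from a boundary point at distance $D/(2C_0^2)$ from $q_0$. By (3), the run stays in this neighborhood. Let $e_j$ be the distance from its $j$-th iterate to $q_0$. Substituting the second inequality of Lemma 4.2 at step $j-1$ into the first at step $j$ gives

$$e_{j+1}\ge\tfrac12e_j-C\eta_{k+1}.$$

This also holds for $j=0$, where the depth is zero. Hence $\eta_{k+1}\ge e_{k+1}\ge2^{-k-1}e_0-2C\eta_{k+1}$, as required. Q.E.D.

We can now prove the main lower bound.

**Theorem 4.4** *Assume (6). Every admissible mapping has $W_k>0$ for all $k$. Every stable admissible mapping has $W_k\ge e^{-Ck^2}$ for all $k\ge1$.*

Proof: For $q,q_0\in\partial E$, the point $y=F_q(q_0)$ lies in $B(q_0)$. So (2) gives $s(y)\ge\|y-q_0\|^2/(4r(q_0))$, and therefore

$$\|q-q_0\|\le C\,d(F_q(q_0),q).\tag{7}$$

Choose $(q_0,x^0)$ attaining $\eta_k$, and put

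$$\zeta(q)=F_q^k(x^0),\qquad D=\min\Big\{\delta_0,\ \min_qd(\zeta(q),q_0)\Big\}.$$

By Lemma 4.3, $D\le C2^k\eta_{k+1}$.

Suppose $\eta_{k+1}=0$. Then $D=0$, so $\zeta(q)=q_0$ for some $q$. For this $q$ we have $F_q(q_0)=q$, and (7) forces $q=q_0$. Thus $\eta_k=0$. Since $\eta_0>0$, the first statement follows.

Suppose now that the mapping is stable. Then $\zeta$ is $(2\Lambda)^k$-Lipschitz into $(E,d)$. If $D<\delta_0$, take $q$ with $d(\zeta(q),q_0)=D$. By (7) and stability, $\|q-q_0\|\le C(\Lambda D+\eta_{k+1})$. Therefore

$$\eta_k=d(\zeta(q_0),q_0)\le D+(2\Lambda)^k\|q-q_0\|\le C(4\Lambda)^k\eta_{k+1}.$$

If $D=\delta_0$, the same final bound holds because the $\eta_k$ are bounded. Multiplying these inequalities gives $\eta_k\ge e^{-Ck^2}$. Finally, $\eta_k\le W_k+\sqrt{W_k}$. Q.E.D.

## 5 A Mapping That Attains the Bound

In this section we assume only that $r(u)\le R/4$ on $\partial E$.

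We shall fill a neighborhood of the boundary with disjoint curves, one ending at each $q\in\partial E$. The run for $a(q)$ will eventually land exactly on the curve of $q$. After that, the iterate itself identifies the solution, and the run can descend quickly.

### 5.1 A Family of Curves

For $p\in\partial E$ and small $h\ge0$, let $B(p,h)\subset E$ be the ball with center $p-r(p)\nu(p)$ and radius $r(p)-h$. Let $Y(p,h,q)$ be the projection of $a(q)$ onto it.

**Lemma 5.1** *There are $\theta\in(0,1)$ and $C_1\ge1$ such that, for small $h$ and $\|p-q\|$, the coordinates $(u,s)$ of $Y(p,h,q)$ satisfy*

$$\|u-q\|\le\theta\|p-q\|,\qquad C_1^{-1}\|p-q\|^2\le s-h\le C_1\|p-q\|^2.$$

*Moreover, a point $(u,s)$ near $p$ is interior to $B(p,h)$ if $s>h+C_1\|u-p\|^2$.*

Proof: The mapping $Y$ is smooth and $Y(q,h,q)=(q,h)$. By (4), the derivative of $u$ with respect to $p$ at $(q,0,q)$ is the matrix $A_q$ of (5). Its eigenvalues lie in a compact subinterval of $(0,1)$, which gives the first bound.

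The function $s-h$ is nonnegative and vanishes for $p=q$, so it vanishes there to second order. This gives its upper bound.

For its lower bound, write $r=r(p)$ and let $\omega$ be the normal of the ball at $Y$. The squared distance from $Y$ to $p-R\nu(p)$ is

$$(R-h)^2-(R-r)(r-h)\|\omega-\nu(p)\|^2.$$

Thus $s-h\ge\|\omega-\nu(p)\|^2/C$. To first order, $\omega-\nu(p)$ equals $(I+\rho K_p)(q-p)/(\rho+r)$, and the bound follows.

Finally, the distance from $(u,s)$ to the center of $B(p,h)$ is $r-s+O(\|u-p\|^2)$. Q.E.D.

Fix smooth functions $\phi$ and $\chi$ with values in $[0,1]$. The function $\phi$ is nonincreasing, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. The function $\chi$ equals 1 on $[\theta^3,\theta^{1/2}]$ and vanishes outside $(\theta^4,1)$.

Given $p_0\in\partial E$, a depth $\sigma_0$ and a width $\delta$, we give a nearby pair $(q,\sigma)$ scaled coordinates $(v,w)$. Here $\delta v$ is the tangential component of $q-p_0$ at $p_0$, and $w=\sigma/\sigma_0$. The set $\{\|v\|\le2,\ \theta^4\le w\le1\}$ is called a *box*.

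Inside the box, let $Q(q,\sigma)$ be the boundary point with scaled coordinate

$$v'=\big(1-\chi(w)\phi(\|v\|)\big)v.$$

Outside the box, let $Q(q,\sigma)=q$. Note that

$$Q(q,\sigma)=p_0\qquad\text{if }\|v\|\le1\text{ and }\theta^3\le w\le\theta^{1/2}.\tag{8}$$

Define $X(q,\sigma)=Y(Q(q,\sigma),\sigma,q)$. In the coordinates $(u,s)$, this is the identity outside the box and on the axis $v=0$.

**Lemma 5.2** *There is $L_0\ge1$ with the following property. For all small $\epsilon$ and $\sigma_0$ and all $0<\delta\le\epsilon\sqrt{\sigma_0}$, the mapping $X$ is a bijection of the box onto itself, and $X$ and $X^{-1}$ are $L_0$-Lipschitz in the scaled coordinates.*

Proof: Put $A=A_{p_0}$. In the chart at $p_0$, Taylor's formula writes the boundary coordinate of $Y$ as $\delta v+\delta M(v'-v)$ and its depth as $\sigma+\delta^2\langle M'(v'-v),v'-v\rangle$. The matrices $M,M'$ are smooth in $(\delta v,\delta v',\sigma)$, and $M(0,0,0)=A$. Thus, in scaled coordinates,

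$$X(v,w)=\big(A[(A^{-1}-I)v+v'],\ w\big)+O(\delta+\sigma_0+\epsilon^2)$$

in the $C^1$ norm, with the error supported in the box.

The matrix $\partial v'/\partial v$ is positive semidefinite, and $A^{-1}-I$ is uniformly positive definite. The bracket is therefore strongly monotone in $v$. So the leading term is a bi-Lipschitz homeomorphism of $R^n$, uniformly in $p_0$. A small Lipschitz perturbation preserves this property. Since $X$ fixes the complement of the box, it maps the box onto itself. Q.E.D.

### 5.2 Description of the Mapping

We choose constants in the following order: a small $\epsilon$, and then large integers $N_0,N_2,N_1,j_0$. Put $N=N_1+(N_0+1)N_2$. For $j\ge j_0$ and $0\le i\le N_0$, put

$$S_j=\theta^{Nj^2},\qquad\delta_j=\epsilon\sqrt{\theta^NS_j},\qquad\sigma_{j,i}=\theta^{N_1+iN_2}S_j.$$

We call the depth interval $[\theta^NS_j,S_j]$ the $j$-th *layer*.

Take a maximal $\delta_j/(20L_0)$-separated subset of $\partial E$. A volume comparison shows that it splits into $N_0$ classes, with $N_0$ independent of $j$, in which distinct points of one class are more than $5\delta_j$ apart. At each point of class $i\in\{1,\dots,N_0\}$, place a box of depth $\sigma_{j,i}$ and width $\delta_j$.

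All these boxes are disjoint. They define $Q$ and a homeomorphism $X$ on a thin collar $\{0\le s\le s_0\}$, and we take $S_{j_0}<s_0/2$. The *curve of $q$* is $\sigma\mapsto X(q,\sigma)$.

Next we define a function $H$ that prescribes the next depth. Let $H(0)=0$, and let $H(\sigma)=\theta\sigma$ in the layers and for $\sigma\ge S_{j_0}$. Between two layers, set

$$\sqrt{H(\sigma)/\theta}=\max\Big\{\sqrt{S_{j+1}},\ 2\sqrt\sigma-\sqrt{\theta^NS_j}\Big\},\qquad S_{j+1}\le\sigma\le\theta^NS_j.$$

Then $H$ is nondecreasing, $H(\sigma)\le\theta\sigma$, and $\sqrt H$ is Lipschitz in $\sqrt\sigma$. Also $H(\sigma)\le S_{j+1}$ once $\sigma\le\theta^NS_j/4$. Hence a fixed number $N_3$ of applications of $H$ carries $[0,S_j]$ into $[0,S_{j+1}]$.

For $x=X(q',\sigma)$, define

$$B(x)=B(p,h),\qquad h=H(\sigma),\quad p=Q(q',h).\tag{9}$$

For $s(x)\ge s_0$, use instead the ball with center $x$ and radius $s(x)/2$. For $s_0/2\le s(x)\le s_0$, interpolate the two centers and the two radii linearly in $s(x)$.

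The mapping depends on $E$, $\lambda$ and $\rho$, but not on $q$. By construction,

$$F_q\big(X(q,\sigma)\big)=X(q,H(\sigma))\qquad(\sigma\le s_0/2).\tag{10}$$

Let $x$ in (9) have coordinates $(u,s)$. Then $p=u$ and $\sigma=s$ unless $\theta^4\sigma_{j,i}<\sigma<\sigma_{j,i}/\theta$ for some $j$ and some $i\ge1$. In that case,

$$\|p-u\|\le10\delta_j,\qquad0\le s-\sigma\le25C_1\delta_j^2,\qquad\delta_j^2\le\epsilon^2\sigma.\tag{11}$$

**Lemma 5.3** *The mapping is admissible, stable and $1/2$-Hölder, and all its balls lie in $E$.*

Proof: For small $\epsilon$ and $s>0$, (11) gives $s-h\ge(1-\theta)\sigma>C_1\|u-p\|^2$. So R2 holds by Lemma 5.1. On the boundary $(p,h)=(u,0)$, which is R3. Interpolation preserves both R2 and containment in $E$.

The ratios $\delta_j/\sqrt{\sigma_{j,i}}$ are bounded above and below independently of $j$. So in a box, $d$ is comparable to $\delta_j$ times the scaled distance. By Lemma 5.2, $X^{-1}$ and $Q$ are uniformly $d$-Lipschitz on the boxes. Elsewhere they are the identity and the coordinate $u$, respectively. Thus $p$ and $\sqrt h$ are $d$-Lipschitz on the collar. This gives R1 and the Hölder property.

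The function $\psi=s(Y(p,h,q))-h$ is smooth and nonnegative, and it remains so for small negative $h$ if $s$ denotes signed depth. The square root of such a function is locally Lipschitz [Glaeser, 1963]. Hence $\sqrt{s(Y)}=\sqrt{h+\psi}$ is Lipschitz in $(p,\sqrt h,q)$. This proves stability for $s(x)\le s_0/2$.

On the rest of $E$ the mapping is Lipschitz and its balls stay a fixed distance from $\partial E$, so stability holds there too. Q.E.D.

### 5.3 Convergence Analysis

Consider the run for $a(q)$. Let $(u_k,s_k)$ be the coordinates of $x^k$, let $\sigma_k,p_k,h_k$ be the corresponding quantities in (9), and put $e_k=\|u_k-q\|$.

The continuous functions $(q,x^0)\mapsto\|x^k-a(q)\|$ decrease to $\rho$. By Dini's theorem they do so uniformly. So there is $k_0$, independent of $(q,x^0)$, such that for $k\ge k_0$ Lemma 5.1 applies and $s_k\le S_{j_0}$.

Put $L=C_1/(\theta-\theta^2)$, $C_2=1+LC_1$ and $V_k=s_k+Le_k^2$. Lemma 5.1 and (11) give

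$$V_{k+1}\le\theta\Big(s_k+L\big(e_k+10\epsilon\sqrt{s_k}\big)^2\Big).$$

For small $\epsilon$, this and the lower bound of Lemma 5.1 yield

$$V_{k+1}\le\sqrt\theta\,V_k,\qquad s_{k+1}\le V_{k+1}\le C_2s_{k+1}\qquad(k\ge k_0).\tag{12}$$

**Lemma 5.4** *Suppose an iterate with index greater than $k_0$ has depth greater than $S_j$. Then the run reaches the curve of $q$ before its depth next falls below $\theta^NS_j$.*

Proof: Write $\delta=\delta_j$. We first show that the upper part of the layer reduces $e_k$ to at most $\delta$.

Let $l$ be the first later index with $s_l\le S_j/C_2$. For large $N_1$, this depth lies above all the boxes of layer $j$. Since $H$ is nondecreasing, $s_l\ge h_{l-1}\ge\theta S_j/C_2$. By (12), $e_l\le\sqrt{S_j}$ and all later depths are at most $S_j$.

Until the depth falls below $\theta^{N_1}S_j$, we have $p_k=u_k$. Hence $e_{k+1}\le\theta e_k$ and $s_{k+1}\ge\theta s_k$, so $e_k/s_k$ does not increase. At the first iterate below that depth,

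$$e_k\le C_2\theta^{N_1-1}\sqrt{S_j}\le\delta,$$

provided $N_1$ is large.

In the rest of the layer, $e_{k+1}\le\theta(e_k+10\delta)$, so $e_k\le10\delta/(1-\theta)$. Consequently $\sigma_{k+1}=\theta\sigma_k+O(\delta^2)$, with a constant depending only on $\theta$ and $C_1$. For small $\epsilon$ this gives

$$\theta^2\le\sigma_{k+1}/\sigma_k\le\theta^{1/2}.\tag{13}$$

Put $\tau=\delta/(20L_0)$. Choose a point $p_0$ of the separated set within $\tau$ of $q$, and let $i$ be its class. Let $k$ be the first index in this part of the run with $h_k<\sigma_{j,i}$.

By (13), at least $(N_2-7)/2$ steps immediately before $k$ have $p=u$. For large $N_2$ they give $e_k\le\tau$. Since $s_k\ge h_{k-1}\ge\sigma_{j,i}$, the mapping $X$ is the identity at $x^k$. Thus

$$p_k=Q(u_k,h_k),\qquad \theta\le h_k/\sigma_{j,i}<1,\qquad\theta^3\le h_{k+1}/\sigma_{j,i}\le\theta^{1/2}.$$

The mapping $Q$ does not increase $\|v\|$. We therefore obtain in turn

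$$\|u_k-p_0\|\le2\tau,\quad\|p_k-p_0\|\le3\tau,\quad e_{k+1}\le4\tau,\quad\|u_{k+1}-p_0\|\le5\tau.$$

Write $x^{k+1}=X(q',\sigma_{k+1})$. Since $X$ fixes the axis of the box, Lemma 5.2 gives $\|v(q')\|\le5L_0\tau/\delta<1$. By (8),

$$Q(q',h_{k+1})=p_0=Q(q,h_{k+1}).$$

The ball used at $x^{k+1}$ is therefore exactly the one belonging to $q$, and $x^{k+2}=X(q,h_{k+1})$. Its depth is at least $\theta^3\sigma_{j,i}>\theta^NS_j$. Q.E.D.

**Theorem 5.5** *In the setting of Subsection 2.2, suppose $r(u)\le R/4$ on $\partial E$. For each $\rho>0$ there is a stable, $1/2$-Hölder admissible mapping, with all its balls in $E$, such that*

$$W_k\le Ce^{-k^2/C}\qquad(k\ge0).$$

*No admissible mapping whose center is Hölder with exponent above $1/2$ has this property. If (6) holds, the order $k^2$ is optimal among stable admissible mappings.*

Proof: Use the mapping (9). If $s_{k_0+1}=0$, the run has terminated by (12). Otherwise choose $j$ with $S_j<s_{k_0+1}\le S_{j-1}$.

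By (12), $V_k\le C_2S_{j-1}$ for all $k>k_0$. Also, the depth falls below $\theta^NS_j$ by iteration $C_3j$, for a constant $C_3$ independent of the run. By Lemma 5.4 the run is then on the curve of $q$. By (10) it subsequently descends at least one layer every $N_3$ iterations.

Since $s_k\le2\sigma_k$ for small $\epsilon$, we obtain $V_k\le2C_2S_l$, where

$$l=j-1\quad\text{if }k\le2C_3j,\qquad l=j+\lfloor k/(2N_3)\rfloor\quad\text{otherwise}.$$

In both cases $l\ge k/C-1$. The bound now follows from $S_l=\theta^{Nl^2}$ and $\|x^k-q\|\le e_k+s_k\le C\sqrt{V_k}$.

The last two statements follow from Theorem 4.1, since $r\kappa_1\le1/4$, and from Theorem 4.4. Q.E.D.

## 6 Comments and Future Research

Both constructions encode detailed knowledge of the set in the ball mapping. They show what R1–R3 permit, and we do not claim that their balls are cheap to compute.

They also depend on interior iterates. For one smooth set, taking the longest feasible move toward $a$ keeps the iterates on the boundary, where every admissible mapping agrees with $B^0$. For that variant, Theorem 4.1(1) holds with no Hölder assumption. The locally best final move can thus prevent superlinear worst-case convergence.

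Several of our tools have earlier models. The degree count in Theorem 3.3 is of the kind used in [Bajaj, 1988]. The staggered families of boxes follow the covering idea of [Ostrand, 1965]. Topological obstructions to algorithms go back to [Smale, 1987], and the first statement of Theorem 4.4 is close in spirit to the continuity principle of [Lamport, 2012].

Two questions remain open. Without stability, we have proved only that $W_k$ is positive, and we do not know how quickly it can decrease. Also, the mapping of Theorem 5.5 depends on $\rho$. The lower bounds hold all the more when $\rho$ ranges over an interval, but we do not know whether the rate $\exp(-\Theta(k^2))$ is then attainable.
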